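\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Penalty Imposed by Mean Ablation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean ablation augments a dataset by overwriting randomly chosen feature values with their means. Liu, Najmi and Sundararajan~\cite{LNS} proved that least squares on the augmented data converges to least squares on the original data with a Contribution Covariance Penalty. Their proof solves both problems in matrix form and compares the answers. We give a proof that solves neither. The expected loss is a parabola in the ablation rate, and the penalty is the negative of its leading coefficient. Convergence follows because only finitely many augmented observations are possible. The same convergence argument gives their theorem on inverted dropout.
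\end{abstract}

\section{Motivation and Related Work}

Training on corrupted inputs often acts like a penalty on the model. The classical example is additive noise, which leads to Tikhonov regularization~\cite{Bishop}. For linear regression, dropout leads to a weighted ridge penalty~\cite{MCF,Wager,Srivastava}.

Liu, Najmi and Sundararajan~\cite{LNS} found a penalty with a different appearance for mean ablation: a pair of features is charged when their contributions to the prediction cancel. Theirs is the only earlier proof of this theorem that we know. It computes three kinds of limiting moments and substitutes them into the matrix formula for ordinary least squares (OLS). It then puts the penalty in matrix form, differentiates the penalized objective, and arrives at the same formula. \emph{Can we see the penalty without solving either problem?}

There is precedent for working with objectives instead of solutions. Van der Maaten et al.~\cite{MCF}, Wager et al.~\cite{Wager} and Section~9.1 of Srivastava et al.~\cite{Srivastava} average the loss over the corruption, and we borrow this idea. The usual next step, also taken by Lin et al.~\cite{Lin}, splits the average into a mean part and a variance part. The closest such result is Proposition~3.1 of Ayme et al.~\cite{Ayme} on zero imputation. For mean ablation, this split gives a ridge penalty on a rescaled model, which must still be converted into the objective of~\cite{LNS} (see Remark~\ref{re:compare}). Our proof needs neither the split nor the conversion.

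We borrow two other ideas. Viewing an average over random subsets as a polynomial in the inclusion probability is familiar from Owen's multilinear extension of a game~\cite{Owen}. Comparing the minimizers of two objectives that agree up to a factor $1\pm\varepsilon$ is the standard analysis of sketched least squares~\cite{Sarlos,Woodruff}.

\subsection{Our Results}

\begin{itemize}
\item We reprove the main theorem of~\cite{LNS} (see Theorem~\ref{thm:mean}), including almost sure convergence and the existence and uniqueness of the limit. The proof uses no matrix formulas, derivatives or moment limits. Its only limit theorem is the strong law for frequencies: in independent repeated trials, the frequency of an event converges almost surely to its probability.

\item We obtain their second theorem (see Theorem~\ref{thm:dropout}) by applying the same convergence argument to the known formula for the expected dropout loss.
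\end{itemize}

\section{Effect of Ablation on the Least Squares Objective}

We first define the two augmentations and the two penalties of~\cite{LNS}.

\subsection{Ablated Data Augmentation}

Fix a dataset $d$ of $n$ observations with $k$ features, and let $(x,y)$ be an observation drawn uniformly from it. Write $\mu_j$ and $v_j$ for the mean and variance of the feature $x_j$. A \emph{mask} consists of bits $m_1,\dots,m_k$, independent of each other and of $(x,y)$, each equal to $0$ with probability $\lambda$. The augmented input is
\[
\tilde x_j=\mu_j+m_j(x_j-\mu_j)
\qquad\text{or}\qquad
\tilde x_j=\frac{m_jx_j}{1-\lambda},
\]
for \textbf{mean ablation} and \textbf{inverted input dropout} respectively. The augmented dataset $D_N^\lambda$ consists of the first $N$ terms of a sequence of independent copies of $(\tilde x,y)$.

A linear model $\theta=(\beta_0,\beta)$ predicts $f_\theta(x)=\beta_0+\sum_j\beta_jx_j$. Its mean squared error on $d$ and its expected augmented loss are
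\[
L(\theta)=\E\big(y-f_\theta(x)\big)^2,
\qquad
R(\theta)=\E\big(y-f_\theta(\tilde x)\big)^2 .
\]
Let $R_N(\theta)$ be its mean squared error on $D_N^\lambda$. An \emph{OLS model} $\hat\theta_N$ is any minimizer of $R_N$.

We assume that $0\le\lambda<1$ and that no feature is constant on $d$. If $\lambda=0$, we also assume, as usual for OLS, that no nontrivial linear combination of the features is constant. These conditions are implicit in~\cite{LNS}; see Remark~\ref{re:assume}.

\subsection{Contribution Covariance Penalty}

The \emph{contribution} of feature $j$ is $c_j=\beta_jx_j$. The penalty is the following sum over ordered pairs:
\[
P(\beta)=-\sum_{j\ne l}\cov(c_j,c_l).
\]
The objective in~\cite{LNS} is $n(L+\lambda P)$. We drop the factor $n$, which does not affect the minimizer.

\subsection{Modified L2 Penalty}

This penalty weights each squared coefficient by the second moment of its feature:
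\[
M(\beta)=\sum_j(v_j+\mu_j^2)\beta_j^2=\sum_j\E c_j^2 .
\]

\subsection{Formal Results}

\begin{theorem}[Mean Ablation as Regularization; Theorem 1 of~\cite{LNS}]
\label{thm:mean}
The objective $L+\lambda P$ has a unique minimizer $\theta^*$. Under mean ablation, $\hat\theta_N\to\theta^*$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
Shifting a feature commutes with mean ablation, preserves $P$, and is absorbed by the intercept. So we may assume that every $\mu_j=0$.

\emph{Step 1: $R$ and $L+\lambda P$ have the same minimizers.} Fix $\theta$ and regard
\[
R=\E\Big(y-\beta_0-\sum_j m_jc_j\Big)^2
\]
as a function of $\lambda\in[0,1]$. A term of the expanded square involves zero, one or two distinct mask bits, which average to $1$, $1-\lambda$ or $(1-\lambda)^2$ respectively. Hence $R$ is a polynomial of degree at most two in $\lambda$, and the coefficient of $\lambda^2$ is $\sum_{j\ne l}\E c_jc_l=-P$. So $R-\lambda(1-\lambda)P$ is affine in $\lambda$. It equals $L$ at $\lambda=0$, where nothing is ablated, and $\E(y-\beta_0)^2$ at $\lambda=1$, where everything is. Therefore
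\begin{equation}
\label{eq:parabola}
R=(1-\lambda)\,(L+\lambda P)+\lambda\,\E(y-\beta_0)^2 .
\end{equation}
For every $\beta$, both $L+\lambda P$ and $\E(y-\beta_0)^2$ have the unique best intercept $\beta_0=\E y$. At this intercept the last term of~\eqref{eq:parabola} is a constant. Since $1-\lambda>0$, the claim follows.

\emph{Step 2: the minimizer exists and is unique.} As a function of $\theta$, $R$ is a quadratic with degree-two part $Q(\theta)=\E f_\theta(\tilde x)^2$. If $Q(\theta)=0$, then $f_\theta$ vanishes on every possible input. For $\lambda>0$, the mask that keeps nothing gives $\beta_0=0$, and the mask that keeps only the nonconstant feature $j$ then gives $\beta_j=0$. For $\lambda=0$, we get $\theta=0$ by assumption. So $Q$ is positive definite, and completing the square gives a unique minimizer $\theta^*$, with $R(\theta)=R(\theta^*)+Q(\theta-\theta^*)$.

\emph{Step 3: convergence.} The pair $(\tilde x,y)$ has finitely many possible values. The losses $R$ and $R_N$ weight the same nonnegative squared errors, by the probabilities of these values and by their frequencies in $D_N^\lambda$ respectively. Almost surely, each ratio of frequency to probability tends to $1$. So all the ratios lie in $[1-\varepsilon_N,1+\varepsilon_N]$ for some $\varepsilon_N\to0$, and
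\begin{equation}
\label{eq:sandwich}
(1-\varepsilon_N)R(\hat\theta_N)\le R_N(\hat\theta_N)\le R_N(\theta^*)\le(1+\varepsilon_N)R(\theta^*).
\end{equation}
Thus $0\le Q(\hat\theta_N-\theta^*)=R(\hat\theta_N)-R(\theta^*)\to0$, and so $\hat\theta_N\to\theta^*$.
\end{proof}

For inverted input dropout, only the first step changes.

\begin{theorem}[Inverted Input Dropout as Regularization; Theorem 2 of~\cite{LNS}]
\label{thm:dropout}
The objective $L+\frac{\lambda}{1-\lambda}M$ has a unique minimizer $\theta^*$. Under inverted input dropout, $\hat\theta_N\to\theta^*$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
We leave the features unshifted and use the standard calculation~\cite{Wager,Srivastava}. Given $(x,y)$, the prediction $f_\theta(\tilde x)=\beta_0+\sum_jm_jc_j/(1-\lambda)$ has mean $f_\theta(x)$ and variance $\frac{\lambda}{1-\lambda}\sum_jc_j^2$. Hence $R=L+\frac{\lambda}{1-\lambda}M$. Steps 2 and 3 apply word for word.
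\end{proof}

The weight $\lambda/(1-\lambda)$ is relative to the \emph{mean} squared error. It agrees with the moment limits in the proof in~\cite{LNS}, whose final display omits the centering and a factor $n$.

\begin{remark}[Interpreting the Assumptions]
\label{re:assume}
Our assumptions lose no case of Theorem~1 of~\cite{LNS}.
\begin{itemize}
\item At $\lambda=1$, all augmented inputs coincide, so every $\beta$ belongs to an OLS model and no limit is determined. The original proof also needs $\lambda<1$, since it cancels a factor $1-\lambda$.

\item If the condition on the features fails, then some nonzero change of $\beta$, offset by the intercept, leaves $L+\lambda P$ unchanged. The penalized model is then not unique, and the matrix inverted in~\cite{LNS} is singular.

\item Both theorems nevertheless hold for \emph{every} dataset if we select minimizers of least Euclidean norm. Step 1 uses no condition on the features. The models that vanish on every possible input form a subspace $K$, and translation by $K$ changes neither $R$ nor $R_N$. So the least-norm minimizers lie in $K^\perp$. There $Q$ is positive definite, and the rest of the proof applies within $K^\perp$.
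\end{itemize}
\end{remark}

\begin{remark}[Comparing Proofs]
\label{re:compare}
There are two arguments to compare with.
\begin{itemize}
\item The proof in~\cite{LNS} needs the centered OLS formula (its Appendix A), the moment limits (its Appendix B), a limit under a matrix inverse, the matrix form of the penalty, and a gradient and Hessian. None of these is used above.

\item A shorter proof than the original can be assembled from the mean--variance split~\cite{MCF,Srivastava,Ayme}. For centered features the split reads
\[
R(\beta_0,\beta)=L\big(\beta_0,(1-\lambda)\beta\big)+\lambda(1-\lambda)\sum_jv_j\beta_j^2 .
\]
This is algebraically equivalent to~\eqref{eq:parabola}, but neither of its terms occurs in the theorem. One must expand the loss again to undo the rescaling, and then trade the variances for covariances. Step 1 instead reads off a single coefficient, which is $-P$ by definition. The feature variances and the covariances with the response are never computed.

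The split also concerns only the expected loss. The usual passage to finite $N$ shows that the sample Gram matrices converge and are eventually invertible, and then uses continuity of inversion. Inequality~\eqref{eq:sandwich} replaces these steps.
\end{itemize}
\end{remark}

\section{Extension to Non-Linear Models}

The proof shows where linearity matters. Inequality~\eqref{eq:sandwich} uses only that the loss is nonnegative. So for any class of models in which the minima are attained, the expected augmented loss of an exact minimizer of $R_N$ converges almost surely to the least possible value.

Identity~\eqref{eq:parabola} uses only that the prediction is additive. With centered features, it holds by the same argument for any model $\beta_0+\sum_jg_j(x_j)$ with $g_j(0)=0$, once $P$ is replaced by $-\sum_{j\ne l}\E\,g_j(x_j)g_l(x_l)$. Interactions can raise the degree in $\lambda$: for the model $x_1x_2x_3$ and the response $y=0$, we have $R=(1-\lambda)^3\,\E(x_1x_2x_3)^2$. The findings of~\cite{LNS} on deep networks are empirical, and we make no claim about them.

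\section{Conclusion}

A parabola is determined by its values at two points and its leading coefficient. For the expected loss under mean ablation, these are the error of the full model, the error of the intercept alone, and the negative of the Contribution Covariance Penalty. This identifies the penalty, and the convergence of finitely many frequencies carries the conclusion over to the fitted model.

\section{Broader Impact}

This note changes no training procedure. The shorter argument may make the effect of ablation easier to teach and to check.

\end{document}
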